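# "AUTOMATIC" ROBUSTNESS WITHOUT THE FACTOR OF 2: REGULAR MODELS AND CONVEX GAUGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Liu showed that the minimum distance functional of a metric μ has at most twice the smallest sensitivity to μ-contamination and at least half the largest breakdown point. We introduce a *minimum inflation* functional, which obeys the same bias bound and likewise needs no knowledge of the amount of contamination.

For every metric and every regular finite-dimensional model, no Fisher-consistent functional has smaller sensitivity, except on a Lebesgue-null set of parameters. A modification, which gives up equivariance, also has the largest possible breakdown point at every parameter.

Suppose that μ is geodesic and that the gauge of the model (its uniform modulus of continuity) is convex and vanishes at 0. The functional built from this gauge is exactly bias-minimax at all contamination radii simultaneously if the parameter is real. The same holds in every dimension if μ is Hilbertian, the Hellinger angle or the quadratic Wasserstein distance. For other geodesic metrics and $d$ parameters, the bias is at most $\sqrt{2d/(d+1)}$ times the two-point lower bound, and this constant cannot be reduced.

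*Key words and phrases.* Minimax bias; sensitivity; breakdown point; minimum distance; Kirszbraun's theorem; Jung's constant.

## 1. Introduction

In a regular model, the asymptotic variance of maximum likelihood can be beaten only on a null set of parameters [Le Cam (1953)]. Donoho and Liu (1988a), hereafter DL, looked for an equally general rule for bias under contamination. Given a model $\{P_\theta\}$ and a metric μ, they studied the minimum distance (MD) functional $\hat\theta(P)$, a minimizer of $\mu(P,P_\theta)$. Their main result is

$$b_{\hat\theta}(\varepsilon)\le b_0(2\varepsilon).\tag{1.1}$$

Here $b_T(\varepsilon)$ is the largest bias of $T$ over a μ-ball of radius ε about $P_\theta$. The *gauge* $b_0(\varepsilon)$ is the largest change of parameter that keeps the model distribution in that ball.

Thus MD is within a factor of 2 of the best sensitivity and breakdown point. In location models it is also within a factor of 2 of the minimax bias at every ε. DL removed the factor from the breakdown point under invariance, and from the sensitivity when μ is Hilbertian. Inequality (1.1) remains the basic general bound for robust estimation in the population [Zhu, Jiao and Steinhardt (2022), Lemma 2.1].

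Must a rule of this generality lose a factor of 2? We show that it need not. Each θ makes a demand on the value of a functional at $P$: the closer $P_\theta$ is to $P$, the closer the value should be to θ. We begin with demands that match DL's lower bounds, and inflate them just enough that all can be met together. We call the result the *minimum inflation* (MI) functional. Put

$$J_d=\sqrt{2d/(d+1)},\qquad 1=J_1\le J_d<\sqrt2,$$

where $d$ is the dimension of the parameter. The remaining terms used below are defined in Sections 2 and 3.

- MI always satisfies (1.1).
- In a regular model, for any metric, no Fisher-consistent functional has smaller sensitivity than MI outside a null set of parameters. At every parameter, MI is within the factor $J_d$ of the smallest sensitivity.
- In a regular model, a nonequivariant modification of MI has the same sensitivity, and has the largest breakdown point of any Fisher-consistent functional at every parameter.
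- Let μ be geodesic, and let the uniform gauge be convex and vanish at 0. Then MI built from that gauge has at most $J_d$ times the minimax bias for all ε at once. It is exactly minimax for all ε if $d=1$, or if μ is Hilbertian, the Hellinger angle or the quadratic Wasserstein distance. No symmetry, invariance or differentiability is needed.

*Contents of this paper.* Sections 2 and 3 fix the setting. Section 4 defines MI and states its optimality properties. Section 5 treats scatter matrices and nuisance parameters, and Section 6 treats estimates computed from samples. Section 7 discusses the results and their sources. Proofs are in Section 8.

*An application.* Sections 4.4 and 5.1 give the following results for the multivariate normal model. They show that the gain over MD is in actual performance, and not only in the bounds.

**PROPOSITION 1.1.** (a) *For $N(\theta,I_d)$, $d\ge2$, under halfspace contamination, MD has sensitivity $2\sqrt{2\pi}$. MI has sensitivity $J_d\sqrt{2\pi}$, the smallest possible for a translation-equivariant functional.*

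(b) *For $N(0,C)$ in any dimension, measure error by the affine-invariant Riemannian distance and contamination by the Hellinger angle. The minimax bias at radius $\varepsilon<\pi/4$ is $\operatorname{arccosh}(\sec^2 2\varepsilon)$, and MI attains it for all such ε. The ratio of the maximum bias of MD to this value tends to 2 as $\varepsilon\uparrow\pi/4$.*

## 2. Background on models and metrics

*Models.* The parameter set Θ lies in a space $H$ with distance $D$. On first reading, $H$ may be taken to be Euclidean $\mathbf R^d$. To cover scatter matrices, we allow any $d$-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive curvature. We use the following standard facts [see Bridson and Haefliger (1999), Part II].

1. Closed balls are compact and convex.
2. A nonempty compact convex set has a unique circumcenter, and contains it.
3. The map $\log_t$ from $H$ to the tangent space at $t$ is 1-Lipschitz, with $|\log_t\theta|=D(t,\theta)$. The gradient of $D(\cdot,\theta)^2$ at $t$ is $-2\log_t\theta$.

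In $\mathbf R^d$, $\log_t\theta=\theta-t$.

A *functional* is any map $T$ from probabilities to $H$. It is *Fisher-consistent* if $T(P_\theta)=\theta$ for all θ.

*Metrics.* Call μ *geodesic* if for all $Q,Q'$ and $0\le a\le1$ there is a $P$ with

$$\mu(P,Q)=a\,\mu(Q,Q'),\qquad \mu(P,Q')=(1-a)\,\mu(Q,Q').$$

Mixtures show that every normed metric $\|P-Q\|$ is geodesic. Examples are the Kolmogorov, halfspace, strip and variation metrics, which take the supremum of $|P(A)-Q(A)|$ over halflines, halfspaces, strips and measurable sets, respectively. The quadratic Wasserstein distance $W_2$, on Euclidean distributions with finite second moment, is geodesic. So is the *Hellinger angle*

$$\eta(P,Q)=\arccos\int\sqrt{dP\,dQ}.$$

The Hellinger distance equals $2\sin(\eta/2)$, so it has the same balls as η.

Call μ *sub-Hilbertian* if for all $P,Q_1,\dots,Q_n$ there are vectors $x_1,\dots,x_n$ in a Hilbert space such that

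$$|x_i|=\mu(P,Q_i),\qquad |x_i-x_j|\ge\mu(Q_i,Q_j).\tag{2.1}$$

**LEMMA 2.1.** *The Hellinger angle, $W_2$, and every Hilbertian metric (one induced by an embedding in a Hilbert space) are sub-Hilbertian.*

Throughout, we put $\kappa=1$ if μ is sub-Hilbertian and $\kappa=J_d$ otherwise. In particular, $\kappa=1$ for every metric when $d=1$.

## 3. Background on bias curves

The bias curve of $T$ and the gauge at θ are

$$b_T(\varepsilon;\theta)=\lim_{\varepsilon'\downarrow\varepsilon}\ \sup\{D(T(P),\theta):\mu(P,P_\theta)\le\varepsilon'\},$$

$$b_0(\varepsilon;\theta)=\lim_{\varepsilon'\downarrow\varepsilon}\ \sup\{D(\theta',\theta):\mu(P_{\theta'},P_\theta)\le\varepsilon'\}.$$

These are the right-continuous versions of DL's curves, with values in $[0,\infty]$. The *uniform* curves $\bar b_T(\varepsilon)$ and $\bar b_0(\varepsilon)$ are defined in the same way, with the suprema running over θ as well. The sensitivity and the breakdown point are

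$$\gamma^*(T;\theta)=\limsup_{\varepsilon\downarrow0}\frac{b_T(\varepsilon;\theta)}{\varepsilon},\qquad \varepsilon^*(T;\theta)=\sup\{\varepsilon:b_T(\varepsilon;\theta)<\infty\}.$$

Neither is affected by the passage to right-continuous versions.

There are two basic lower bounds, both essentially in DL. First, a Fisher-consistent $T$ satisfies

$$b_T(\varepsilon;\theta)\ge b_0(\varepsilon;\theta).\tag{3.1}$$

Second, let μ be geodesic. If $\mu(P_\theta,P_{\theta'})\le r+s$, some $P$ is within $r$ of $P_\theta$ and within $s$ of $P_{\theta'}$. The triangle inequality through $T(P)$ gives, for every $T$,

$$\bar b_T(r)+\bar b_T(s)\ge\bar b_0(r+s).\tag{3.2}$$

The case $r=s$ is the *two-point bound*

$$\bar b_T(\varepsilon)\ge\bar b_0(2\varepsilon)/2.\tag{3.3}$$

We call the model *regular* if Θ is open, $\theta\mapsto P_\theta$ is locally Lipschitz, and for each $\theta_0$

$$b_0(\varepsilon;\theta)/\varepsilon\to\gamma_0(\theta_0)\in(0,\infty)\qquad\text{as }\varepsilon\downarrow0,\ \theta\to\theta_0.\tag{3.4}$$

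This is a locally uniform form of the hypothesis of DL's Corollary 1.

Here is a sufficient condition. Let μ be normed, let $\theta\mapsto P_\theta$ be continuously differentiable on an open set with injective derivative $\dot P_\theta$, and let $P_{\theta_k}\to P_\theta$ imply $\theta_k\to\theta$. Then only $\theta'$ near $\theta_0$ matter in (3.4). In local coordinates,

$$\mu(P_{\theta'},P_\theta)=(1+o(1))\,\|\dot P_{\theta_0}(\theta'-\theta)\|.$$

So the model is regular, with $\gamma_0(\theta_0)=\max_{v\ne0}|v|/\|\dot P_{\theta_0}v\|$. For the Hellinger angle the same argument applies to root densities.

## 4. Bias optimality of MI

### 4.1. The functional and its basic bound

For $1\le\lambda\le2$ define

$$B_\lambda(\varepsilon;\theta)=\max\Big\{b_0(\lambda\varepsilon;\theta),\ \frac\lambda2\,b_0(2\varepsilon;\theta)\Big\}.$$

At $\lambda=1$ this combines the expressions in (3.1) and (3.3). At $\lambda=2$ it is the upper bound (1.1). Put

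$$K_\lambda(P)=\{t\in H:\ D(t,\theta)\le B_\lambda(\mu(P,P_\theta);\theta)\ \text{ for all }\theta\in\Theta\}.\tag{4.1}$$

Let $\lambda(P)$ be the smallest $\lambda\in[1,2]$ for which this intersection of balls is nonempty. The **MI functional** $\tilde\theta(P)$ is the circumcenter of $K_{\lambda(P)}(P)$. If every radius in (4.1) is infinite, we call $P$ *remote* and define $\tilde\theta(P)$ arbitrarily.

Write $\bar\theta$ for the same construction with $\bar b_0$ in place of $b_0(\cdot;\theta)$. The two functionals coincide when the gauge does not depend on θ, as in location and scatter models with invariant metrics.

**PROPOSITION 4.1.** *For every model and metric, $\tilde\theta$ and $\bar\theta$ are well defined, and*

$$b_{\tilde\theta}(\varepsilon;\theta)\le b_0(2\varepsilon;\theta),\qquad \bar b_{\bar\theta}(\varepsilon)\le\bar b_0(2\varepsilon).$$

*If $b_0(0;\theta)=0$ for all θ, then $\tilde\theta$ is Fisher-consistent. If a group acts isometrically on the probabilities and on $H$, with $gP_\theta=P_{g\theta}$, then $\tilde\theta(gP)=g\tilde\theta(P)$ whenever $P$ is not remote.*

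So MI keeps the guarantees that follow from (1.1).

### 4.2. Minimax bias at all radii

DL's minimax functional is the center of the set $\{\theta:\mu(P,P_\theta)\le\varepsilon\}$. It requires ε, and is designed for that one radius. The next result shows when a single functional serves at every radius.

**PROPOSITION 4.2.** *Suppose that $\bar b_0(0)=0$.*

(a) *If $\bar b_0$ is convex, then*

$$\bar b_{\bar\theta}(\varepsilon)\le\kappa\,\bar b_0(2\varepsilon)/2\qquad\text{for all }\varepsilon\ge0.$$

(b) *Let μ be geodesic, and suppose that $d=1$ or that μ is sub-Hilbertian. Some functional attains the two-point bound (3.3) at every ε if and only if $\bar b_0$ is convex. In that case*

$$\bar b_{\bar\theta}(\varepsilon)=\inf_T\bar b_T(\varepsilon)=\bar b_0(2\varepsilon)/2\qquad\text{for all }\varepsilon\ge0.$$

For convex gauges, this replaces the factor 2 of DL's Corollary 3 by κ. It also turns their result for Hilbertian metrics (Proposition 4.5), which concerns the slope of the bias curve at 0, into a result about the whole curve.

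**COROLLARY 1.** *Consider a location family on the line with a unimodal density, not necessarily symmetric. Let μ be the Kolmogorov or variation metric, and put $q(h)=\sup_xP_0(x,x+h]$. Then MI attains the minimax bias $q^{-1}(2\varepsilon)/2$ for every $\varepsilon<1/2$.*

For the shifted exponential this bias is $-\frac12\log(1-2\varepsilon)$. By DL's Proposition 4.6, the Kolmogorov MD functional has exactly twice as much.

### 4.3. Breakdown point

For geodesic μ, (3.3) shows that $\bar b_{\tilde\theta}(\varepsilon)$ is finite whenever $\bar b_T(\varepsilon)$ is finite for some $T$. So MI, like MD, cannot be improved on if the bias must be bounded uniformly in θ.

DL's Corollary 2 compares breakdown points at a fixed θ. There (3.1) gives the ceiling

$$\Delta(\theta)=\sup\{\varepsilon:b_0(\varepsilon;\theta)<\infty\},$$

while (1.1) guarantees $\Delta(\theta)/2$. To close this gap, fix a point $t_0\in H$. Let $\theta^\circ(P)=\tilde\theta(P)$ if

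$$\tilde\theta(P)\in\Theta\quad\text{and}\quad\mu(P,P_{\tilde\theta(P)})\le\frac1{1+D(\tilde\theta(P),t_0)},\tag{4.2}$$

and let $\theta^\circ(P)=t_0$ otherwise.

**PROPOSITION 4.3.** *In a regular model, $\theta^\circ$ agrees with $\tilde\theta$ on a neighborhood of each $P_\theta$, and $\varepsilon^*(\theta^\circ;\theta)=\Delta(\theta)$ for every θ.*

This has a price: $\theta^\circ$ is not equivariant and need not obey (1.1). Some price is unavoidable. In a location model with an invariant geodesic metric, (3.3) limits equivariant functionals to $\Delta/2$.

### 4.4. Sensitivity

The following result needs neither convexity of the gauge nor any condition on the geometry of μ.

**PROPOSITION 4.4.** *Let the model be regular and let $T$ be any Fisher-consistent functional. Then*

$$\gamma^*(\tilde\theta;\theta)\le\gamma^*(T;\theta)$$

*for all θ outside a set that is Lebesgue-null and of the first category.*

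There is also a bound valid at every point.

**PROPOSITION 4.5.** *In a regular model, for every θ,*

$$\gamma_0(\theta)\le\gamma^*(\tilde\theta;\theta)\le\kappa\,\gamma_0(\theta).$$

By (3.1), no Fisher-consistent functional has sensitivity below $\gamma_0(\theta)$. Combining the last three propositions gives the counterpart of DL's Corollaries 1 and 2.

**COROLLARY 2.** *In a regular model, for any metric and any Fisher-consistent $T$,*

$$\varepsilon^*(\theta^\circ;\theta)\ge\varepsilon^*(T;\theta)\ \text{ for every }\theta,\qquad\gamma^*(\theta^\circ;\theta)\le\gamma^*(T;\theta)\ \text{ for almost every }\theta.$$

*If $d=1$ or μ is sub-Hilbertian, the second inequality also holds for every θ.*

The constant $J_d$ in Propositions 4.2 and 4.5 is attained in a familiar model. Let Φ and φ be the standard normal distribution function and density.

**PROPOSITION 4.6.** *Let $P_\theta=N(\theta,I_d)$, $d\ge2$, and let μ be the halfspace metric. Then*

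$$\bar b_{\tilde\theta}(\varepsilon)\le J_d\,\Phi^{-1}(\tfrac12+\varepsilon),\qquad\varepsilon<\tfrac12,$$

*while every functional $T$ has $\liminf_{\varepsilon\downarrow0}\bar b_T(\varepsilon)/\varepsilon\ge J_d\sqrt{2\pi}$. At every θ, and for every version of MD,*

$$\gamma_0=\sqrt{2\pi},\qquad\gamma^*(\tilde\theta)=J_d\sqrt{2\pi},\qquad\gamma^*(\hat\theta)=2\sqrt{2\pi}.$$

This example shows that the exceptional set in Proposition 4.4 cannot be dropped. The Fisher-consistent functional that equals $\theta_0$ everywhere off the model has sensitivity $\gamma_0$ at the single point $\theta_0$.

## 5. Generalizations

### 5.1. Multivariate location and scatter

The positive definite $p\times p$ matrices form a Hadamard manifold under the affine-invariant distance

$$D(C,C')=\Big(\sum_i l_i^2\Big)^{1/2},$$

where $e^{l_1},\dots,e^{l_p}$ are the eigenvalues of $C^{-1}C'$. So do those of determinant 1 [Bridson and Haefliger (1999), Chapter II.10].

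**PROPOSITION 5.1.** *Let $P_C=N(0,C)$ on $\mathbf R^p$ and let μ be the Hellinger angle. For every $p$ and every $\varepsilon<\pi/4$,*

$$\bar b_{\tilde\theta}(\varepsilon)=\inf_T\bar b_T(\varepsilon)=\operatorname{arccosh}(\sec^22\varepsilon).$$

*Every version of MD satisfies*

$$\bar b_{\hat\theta}(\varepsilon)\ge2\operatorname{arccosh}(\sec^22\varepsilon)-2\operatorname{arccosh}4.$$

When the mean is also unknown, we follow Lovrić, Min-Oo and Ruh (2000) and identify $N(a,C)$ with

$$(\det C)^{-1/(p+1)}\begin{pmatrix}C+aa^{\mathrm T}&a\\a^{\mathrm T}&1\end{pmatrix}.$$

This is a diffeomorphism onto the positive definite matrices of order $p+1$ and determinant 1. Affine maps of the data act by congruence, and hence by isometries of $D$.

**PROPOSITION 5.2.** *In this normal location–scatter model, let μ be the halfspace, strip or variation metric, or the Hellinger angle. Then MI is affine-equivariant at all nonremote $P$. No affine-equivariant Fisher-consistent functional has a smaller sensitivity or a larger breakdown point.*

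DL's Proposition 5.1, stated for a different parameter discrepancy, gives optimal sensitivity only in the Hellinger case.

### 5.2. Semiparametric models

Let θ range over an abstract set, and let $\tau(\theta)\in H$ be the quantity of interest. In every distance $D$, replace θ by $\tau(\theta)$. Propositions 4.1 and 4.2 continue to hold, since their proofs do not use that τ is one-to-one. For real τ, the attainable bias curves can be described completely.

**PROPOSITION 5.3.** *Let τ be real-valued and μ geodesic. Let $B:[0,\infty)\to[0,\infty]$ be nondecreasing and right-continuous. There is a functional with $\bar b_T\le B$ if and only if*

$$B(r)+B(s)\ge\bar b_0(r+s)\qquad\text{for all }r,s\ge0.$$

*If $\bar b_0$ is subadditive, then $\bar b_{\bar\theta}\le\bar b_0$.*

For a real parameter and a gauge vanishing at 0, MI therefore attains (3.3) when the gauge is convex, and the uniform version of (3.1) when it is concave.

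## 6. Behavior of MI estimates

### 6.1. Bias under sampling

For any estimated probability $\hat P_n$,

$$D(\tilde\theta(\hat P_n),\theta)\le b_{\tilde\theta}(\mu(\hat P_n,P_\theta);\theta).\tag{6.1}$$

Suppose that $\limsup\mu(\hat P_n,P_\theta)\le\varepsilon$ almost surely. Then the limiting error is at most $b_{\tilde\theta}(\varepsilon;\theta)$, by right-continuity. DL's Proposition 6.1 verifies this hypothesis for iid sampling from any $P$ within ε of $P_\theta$. It uses the empirical measure for the Kolmogorov, halfspace and strip metrics. For the variation and Hellinger metrics on $\mathbf R^p$ it assumes that $P_\theta$ has a density, and uses a kernel estimate with bandwidth $h_n\to0$, $nh_n^p\to\infty$.

Inequality (6.1) also gives finite-sample bounds. Draw $n$ observations from $N(\theta,I_d)$, and let an adversary replace at most $\varepsilon n$ of them. Let $P_n$ be the resulting empirical measure and μ the halfspace metric. By Proposition 4.6 and the Vapnik–Chervonenkis bound for halfspaces, with probability at least $1-\delta$,

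$$|\tilde\theta(P_n)-\theta|\le J_d\,\Phi^{-1}\Big(\tfrac12+\varepsilon+C\sqrt{(d+\log(1/\delta))/n}\Big),$$

provided the argument of $\Phi^{-1}$ is below 1. Here $C$ is a universal constant, and the estimate uses neither ε nor δ.

### 6.2. Stability away from the model

A small bias does not ensure small sampling fluctuations. Donoho and Liu (1988b) found MD estimates with arbitrarily large asymptotic variance near the model. We do not claim that MI is free of such behavior. However, it can be made Lipschitz at an arbitrarily small cost in bias. Put $m(P)=\inf_\theta\mu(P,P_\theta)$.

**PROPOSITION 6.1.** *Let $H=\mathbf R^d$, and let $T$ satisfy $\bar b_T(\varepsilon)\le\gamma\varepsilon$ for $\varepsilon\le\varepsilon_0$. For each $0<\alpha\le1$ there is a functional $T_\alpha$ such that*

$$b_{T_\alpha}(\varepsilon;\theta)\le b_T((1+\alpha)\varepsilon;\theta)\qquad\text{for all }\varepsilon,\theta,$$

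*and*

$$|T_\alpha(P)-T_\alpha(Q)|\le15\sqrt d\,\gamma\,\alpha^{-1}\mu(P,Q)$$

*whenever $m(P)$, $m(Q)$ and $\mu(P,Q)$ are all below $\varepsilon_0/3$.*

For the Kolmogorov, halfspace and strip metrics, $\mu(P_n,P)=O_P(n^{-1/2})$ uniformly in $P$ under iid sampling. Hence $T_\alpha(P_n)-T_\alpha(P)=O_P(n^{-1/2})$ uniformly over $\{P:m(P)\le\varepsilon_0/4\}$.

## 7. Discussion

### 7.1. Implications

In a regular model, DL's factor 2 for sensitivity splits into two parts. One part, at most $J_d$, belongs to the problem: every Fisher-consistent functional pays it at almost every θ. Any further loss belongs to the MD rule, and MI avoids it.

Proposition 4.6 also corrects a statement in DL. Their Remark 8.4 extends the formula $b_0(2\varepsilon)/2$ for the minimax bias to vector parameters under normed metrics. This extension fails in general, because the radius of a set in $\mathbf R^d$ can exceed half its diameter. Proposition 4.2 gives conditions under which the formula is correct.

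Several matters are left open. We do not give an efficient algorithm for MI or study its efficiency at the model. When $\kappa>1$ we do not determine the exact minimax bias at a fixed positive radius. Our optimality statements concern metric balls, and do not assert optimality over the smaller gross-error neighborhoods.

### 7.2. Innovations

Two steps carry the main results. The first is the radial transformation of Lemma 8.1, which reduces the problem for a convex gauge to Kirszbraun's problem on intersecting balls. The second is the localization in Lemma 8.3. It shows that the demands of distant parameters are automatically met, so that one globally defined rule solves all the local problems at once.

### 7.3. Relation to earlier work

The closest work is DL, from which we take the gauge, the lower bounds and the idea of centering a set of compatible parameters. Huber (1964) proved that the median is bias-minimax at all radii in symmetric unimodal location models. Bias-minimax estimation of location on the line has a further literature [for example, Riedel (1989)], and we offer Corollary 1 only as an illustration. Beran (1977) proved local optimality of the Hellinger MD functional. He and Simpson (1993) gave general lower bounds for gross-error bias, and showed that minimum variation distance is within a constant factor of them. Zhu, Jiao and Steinhardt (2020, 2022) developed MD methods for halfspace metrics and nonparametric classes, with guarantees of the form (1.1).

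Jung's constant appears in Gupta, Hopkins and Price (2024). For the mean of a distribution with bounded covariance, they show that it is the sharp leading constant for small ε. Their upper bound, which they describe as folklore, centers the set of means compatible with a given ε. Bousquet, Kane and Moran (2019) improve on MD in density estimation by controlling the distances to all candidate distributions simultaneously, an idea akin to (4.1).

The geometric tools are classical. The interval argument for Proposition 5.3 is that of McShane (1934). The constant $J_d$ for pairwise intersecting balls of unequal radii is Grünbaum's (1959, 1960) expansion constant. The last step of Lemma 8.2 is the usual proof of the theorem of Kirszbraun (1934). Its use under curvature bounds, which suggests (2.1), follows Lang and Schroeder (1997). Proposition 6.1 uses the Steiner point, a standard Lipschitz selection from convex sets [Schneider (2014)].

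## 8. Proofs of results

**PROOF OF LEMMA 2.1.** If $\mu(P,Q)=|\Psi(P)-\Psi(Q)|$ for an embedding Ψ, take $x_i=\Psi(Q_i)-\Psi(P)$.

For $W_2$, glue optimal couplings $(X,Y_i)$ of $P$ and $Q_i$ along $X$, and take $x_i=Y_i-X$ in $L_2$.

For the Hellinger angle, take densities with respect to a common dominating measure. Write $\sqrt{q_i}=\cos\eta_i\sqrt p+\sin\eta_i\,e_i$, where $\eta_i=\eta(P,Q_i)$ and $e_i$ is a unit vector orthogonal to $\sqrt p$. Put $x_i=\eta_ie_i$, with $x_i=0$ if $\eta_i=0$. On the orthogonal complement of $\sqrt p$, consider the map

$$x\mapsto\cos|x|\,\sqrt p+\sin|x|\,x/|x|.$$

It takes values in the unit sphere. It preserves radial lengths and multiplies transverse lengths by $|\sin|x||/|x|\le1$. So it sends the segment $[x_i,x_j]$ to a spherical path from $\sqrt{q_i}$ to $\sqrt{q_j}$ of length at most $|x_i-x_j|$. □

**PROOF OF PROPOSITION 4.1.** A radius in (4.1) is finite exactly when $b_0(2\mu(P,P_\theta);\theta)$ is finite, whatever the value of λ. Suppose that $P$ is not remote. Then all the sets $K_\lambda(P)$ are compact and convex.

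Choose $\theta_k$ with $\mu(P,P_{\theta_k})\to m(P)$. For each θ, the triangle inequality and right-continuity give

$$\limsup_kD(\theta_k,\theta)\le b_0(2\mu(P,P_\theta);\theta).$$

Thus $(\theta_k)$ is bounded, and any limit point lies in $K_2(P)$. The radii are nondecreasing and right-continuous in λ, so $K_\lambda=\bigcap_{\lambda'>\lambda}K_{\lambda'}$ for $\lambda<2$. By compactness, a smallest λ with $K_\lambda(P)\ne\emptyset$ exists.

For every $P$ we have $\tilde\theta(P)\in K_2(P)$. This gives the bias bound and Fisher consistency. Equivariance follows from $K_\lambda(gP)=gK_\lambda(P)$ and uniqueness of the circumcenter. The argument for $\bar\theta$ is the same. □

Proposition 4.2 rests on two lemmas.

**LEMMA 8.1.** *Let $b$ be finite, nondecreasing and convex on $[0,R]$, with $b(0)=0$. For vectors in a Hilbert space with $0<|x|\le R$, put $F(x)=b(|x|)\,x/|x|$. Then*

$$|F(x)-F(y)|\ge2\,b(|x-y|/2).$$

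**PROOF.** Assume $x\ne y$ and $r=|x|\ge s=|y|$. Put $z=|x-y|/2$ and $k=b(z)/z$. We have $z\le(r+s)/2\le r$, and $b(u)/u$ is nondecreasing. Hence

$$b(r)+b(s)\ge2b\Big(\frac{r+s}2\Big)\ge k(r+s),\qquad b(r)-b(s)\ge(r-s)\frac{b(r)}r\ge k(r-s).$$

Let $2\omega$ be the angle between $x$ and $y$. Then

$$\begin{aligned}|F(x)-F(y)|^2&=(b(r)-b(s))^2\cos^2\omega+(b(r)+b(s))^2\sin^2\omega\\&\ge k^2\big[(r-s)^2\cos^2\omega+(r+s)^2\sin^2\omega\big]\\&=k^2|x-y|^2=4b(z)^2.\qquad\square\end{aligned}$$

**LEMMA 8.2.** *Let $\beta:[0,\infty)\to[0,\infty]$ be nondecreasing and convex, with $\beta(0)=0$. Suppose that $D(\theta,\theta')\le\beta(\mu(P_\theta,P_{\theta'}))$ for all $\theta,\theta'$ in a set $U\subset\Theta$. Then for every $P$ there is a $t\in H$ with*

$$D(t,\theta)\le\kappa\,\beta(2\mu(P,P_\theta))/2\qquad\text{for all }\theta\in U.$$

**PROOF.** Put $b(u)=\beta(2u)/2$. Infinite radii impose no condition, and closed balls are compact. So it suffices to treat finitely many $\theta_i$ for which $r_i=b(\mu(P,P_{\theta_i}))$ is finite. The triangle inequality and convexity give

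$$D(\theta_i,\theta_j)\le\beta\big(\mu(P,P_{\theta_i})+\mu(P,P_{\theta_j})\big)\le r_i+r_j.\tag{8.1}$$

If some $r_i=0$, take $t=\theta_i$. Otherwise let $t$ minimize $\max_iD(t,\theta_i)/r_i$, and call the minimum ρ. We must show that $\rho\le\kappa$, and may assume $\rho>0$.

Put $v_i=\log_t\theta_i$. The origin lies in the convex hull of those $v_i$ for which the maximum is attained. If it did not, some direction would have a positive inner product with all of them, and moving $t$ in that direction would lower the maximum. By Carathéodory's theorem we can keep at most $d+1$ indices, with positive weights $w_i$ summing to 1, such that

$$\sum_iw_iv_i=0,\qquad|v_i|=\rho r_i,\qquad|v_i-v_j|\le D(\theta_i,\theta_j).\tag{8.2}$$

*General μ.* The unit vectors $u_i=v_i/|v_i|$ satisfy $\sum p_iu_i=0$ for some probability weights $p_i$. Take $i$ with the largest weight, so that $p_i\ge1/(d+1)$. The identity $0=p_i+\sum_{j\ne i}p_j\,u_i\cdot u_j$ gives a $j$ with $u_i\cdot u_j\le-1/d$. By (8.1) and (8.2),

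$$(r_i+r_j)^2\ge\rho^2\Big(r_i^2+r_j^2+\frac{2r_ir_j}d\Big)=\rho^2\Big[\frac{d+1}{2d}(r_i+r_j)^2+\frac{d-1}{2d}(r_i-r_j)^2\Big].$$

Hence $\rho\le J_d$.

*Sub-Hilbertian μ.* Take $x_i$ as in (2.1) for $Q_i=P_{\theta_i}$, and put $y_i=F(x_i)$. Then $|y_i|=r_i$. By Lemma 8.1,

$$|y_i-y_j|\ge\beta(|x_i-x_j|)\ge D(\theta_i,\theta_j)\ge|v_i-v_j|.$$

Therefore

$$2\rho^2\sum_iw_ir_i^2=\sum_{i,j}w_iw_j|v_i-v_j|^2\le\sum_{i,j}w_iw_j|y_i-y_j|^2\le2\sum_iw_ir_i^2,$$

and $\rho\le1$. □

**PROOF OF PROPOSITION 4.2.** If $\bar b_0$ is convex and vanishes at 0, the curves defining $\bar\theta$ reduce to $B_\lambda(\varepsilon)=\lambda\bar b_0(2\varepsilon)/2$. Lemma 8.2 with $\beta=\bar b_0$ shows that $K_\kappa(P)$ is nonempty for every $P$. Hence $\bar\theta(P)\in K_\kappa(P)$, which proves (a). With (3.3), this gives sufficiency in (b).

Conversely, suppose that $T$ attains (3.3) at every ε. Then (3.2) gives

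$$\bar b_0(r+s)\le\tfrac12\bar b_0(2r)+\tfrac12\bar b_0(2s).$$

A nondecreasing midpoint-convex function is convex. □

**PROOF OF COROLLARY 1.** The level sets $I_y=\{f>y\}$ of the density are nested intervals. Let $\ell(y)$ be their lengths. For $h\ge0$, the variation distance between $P_0$ and $P_h$ is

$$\int_0^\infty|I_y\setminus(I_y+h)|\,dy=\int_0^\infty\min\{h,\ell(y)\}\,dy.$$

The Kolmogorov distance is $q(h)=\sup_x\int|I_y\cap(x,x+h]|\,dy$. It has the same value, because an interval of length $h$ can be inserted in the chain $(I_y)$, up to endpoints.

Thus $q$ is concave and continuous, and rises from 0 to 1. The gauge equals $q^{-1}$ on $[0,1)$ and is infinite thereafter, so it is convex. Apply Proposition 4.2(b). □

**PROOF OF PROPOSITION 4.3.** As $P\to P_\theta$, Proposition 4.1 gives $\tilde\theta(P)\to\theta$, and hence $\mu(P,P_{\tilde\theta(P)})\to0$. So (4.2) holds near $P_\theta$. In particular, $\theta^\circ$ is Fisher-consistent and $\varepsilon^*(\theta^\circ;\theta)\le\Delta(\theta)$.

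Let $\mu(P,P_\theta)\le\varepsilon<\varepsilon'<\Delta(\theta)$, and put $t=\theta^\circ(P)$. Suppose that $D(t,t_0)>1/(\varepsilon'-\varepsilon)$. Then (4.2) holds, so $\mu(P_t,P_\theta)\le\varepsilon'$, and $D(t,\theta)\le b_0(\varepsilon';\theta)<\infty$. In every case, therefore, $t$ lies in a bounded set that does not depend on $P$. □

The next lemma says that MI does as well as any sequence of points that meets the demands of the nearby parameters.

**LEMMA 8.3.** *Let the model be regular, let $c\ge\gamma_0(\theta_0)$, and let $0<\varepsilon_k=\mu(P_k,P_{\theta_0})\to0$. Suppose that there are $t_k\in H$ such that, for each fixed $M$,*

$$D(t_k,\theta)\le c\,\mu(P_k,P_\theta)+o(\varepsilon_k)\quad\text{uniformly over }\{\theta:\mu(P_k,P_\theta)\le M\varepsilon_k\}.\tag{8.3}$$

*Then $\limsup D(\tilde\theta(P_k),\theta_0)/\varepsilon_k\le c$.*

**PROOF.** Write $\gamma_0=\gamma_0(\theta_0)$. By Proposition 4.1 we may assume $c<2\gamma_0$. The parameters in (8.3) satisfy

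$$D(\theta,\theta_0)\le b_0((M+1)\varepsilon_k;\theta_0)=O(\varepsilon_k).\tag{8.4}$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $m(P_k)=o(\varepsilon_k)$.* Choose $\theta_k$ with $\delta_k=\mu(P_k,P_{\theta_k})=o(\varepsilon_k)$. Then $\theta_k\to\theta_0$. By Proposition 4.1 and (3.4),

$$D(\tilde\theta(P_k),\theta_0)\le b_0(2\delta_k;\theta_k)+b_0(\varepsilon_k+\delta_k;\theta_0)=(\gamma_0+o(1))\,\varepsilon_k.$$

*Case 2: $m(P_k)\ge a\varepsilon_k$ for some $a>0$.* Fix λ with $c/\gamma_0<\lambda<2$, and note that $\lambda>1$. We show that $t_k\in K_\lambda(P_k)$ for large $k$.

Taking $\theta=\theta_0$ in (8.3) gives $D(t_k,\theta_0)=O(\varepsilon_k)$. So eventually $t_k\in\Theta$ and $\mu(P_{t_k},P_k)\le L\varepsilon_k$ for a constant $L$. Put $M=L/(\lambda-1)$. Take any θ, and write $r=\mu(P_k,P_\theta)$.

If $r>M\varepsilon_k$, then $\mu(P_{t_k},P_\theta)\le r+L\varepsilon_k\le\lambda r$. The definition of the gauge gives $D(t_k,\theta)\le b_0(\lambda r;\theta)$.

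If $r\le M\varepsilon_k$, then (8.3) and $r\ge a\varepsilon_k$ give $D(t_k,\theta)\le(c+o(1))r$. By (8.4) and (3.4), $b_0(\lambda r;\theta)=(\lambda\gamma_0+o(1))r$. Both estimates are uniform in θ, so again $D(t_k,\theta)\le b_0(\lambda r;\theta)$ for large $k$.

Thus $\lambda(P_k)\le\lambda$ eventually, and

$$D(\tilde\theta(P_k),\theta_0)\le B_\lambda(\varepsilon_k;\theta_0)=(\lambda\gamma_0+o(1))\,\varepsilon_k.$$

Let $\lambda\downarrow c/\gamma_0$. □

**PROOF OF PROPOSITION 4.4.** For rational $c>0$ and integer $j\ge1$, put

$$A_{c,j}=\{\theta:\ D(T(P),\theta)\le c\,\mu(P,P_\theta)\ \text{ whenever }\mu(P,P_\theta)<1/j\}.$$

Since $\theta\mapsto P_\theta$ is continuous, this set is closed in Θ. No measurability of $T$ is needed. If $\gamma^*(T;\theta)<c$, then $\theta\in A_{c,j}$ for some $j$.

Let $\theta_0\in A=A_{c,j}$ be a Lebesgue density point of $A$ in a coordinate chart. We claim that $\gamma^*(\tilde\theta;\theta_0)\le c$. By (3.1), $c\ge\gamma_0(\theta_0)$. Also

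$$D(\theta,A)=o(D(\theta,\theta_0))\qquad\text{as }\theta\to\theta_0.$$

Otherwise, balls disjoint from $A$ would fill a fixed fraction of arbitrarily small balls about $\theta_0$.

Take any $P_k$ with $0<\varepsilon_k=\mu(P_k,P_{\theta_0})\to0$, and fix $M$. By (8.4), each θ with $\mu(P_k,P_\theta)\le M\varepsilon_k$ lies within $o(\varepsilon_k)$ of some $\theta'\in A$, uniformly in θ. The Lipschitz condition gives $\mu(P_{\theta'},P_\theta)=o(\varepsilon_k)$. For large $k$ we have $\mu(P_k,P_{\theta'})<1/j$, and so

$$D(T(P_k),\theta)\le c\,\mu(P_k,P_{\theta'})+D(\theta',\theta)\le c\,\mu(P_k,P_\theta)+o(\varepsilon_k).$$

Lemma 8.3 with $t_k=T(P_k)$ proves the claim.

Now suppose that $\gamma^*(T;\theta)<\gamma^*(\tilde\theta;\theta)$, and choose a rational $c$ strictly between the two. Then θ belongs to some $A_{c,j}$ but is not a density point of it. For each $(c,j)$, such points form a null set by Lebesgue's density theorem. They also lie in the boundary of the closed set $A_{c,j}$, which is nowhere dense. There are only countably many pairs $(c,j)$. □

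**PROOF OF PROPOSITION 4.5.** The lower bound is (3.1). Fix $\theta_0$ and $g>\gamma_0(\theta_0)$. By regularity, $D(\theta,\theta')\le g\,\mu(P_\theta,P_{\theta'})$ on a neighborhood $U$ of $\theta_0$.

Given $P_k\to P_{\theta_0}$, Lemma 8.2 with $\beta(u)=gu$ provides $t_k$ such that $D(t_k,\theta)\le\kappa g\,\mu(P_k,P_\theta)$ on $U$. By (8.4), condition (8.3) holds with $c=\kappa g$. Apply Lemma 8.3 and let $g\downarrow\gamma_0(\theta_0)$. □

For Proposition 4.6 we need perturbations that shift each one-dimensional projection of the normal law by a prescribed amount.

**LEMMA 8.4.** *In the setting of Proposition 4.6, let $f$ be a continuous odd function on the unit sphere, and put*

$$N(w)=\max_{|u|=1}|f(u)-u\cdot w|.$$

*For each $\delta>0$ there are probabilities $Q_s$, defined for small $s>0$, such that*

$$\big|\,\mu(Q_s,P_{sw})/s-\varphi(0)N(w)\,\big|\le\delta+o(1)\qquad\text{as }s\downarrow0,$$

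*uniformly for $w$ in bounded sets.*

**PROOF.** By uniform approximation we may assume that $f$ is smooth and odd. Let χ be smooth, with $0\le\chi\le1$, $\chi=0$ near 0, and $\chi=1$ on $[a,\infty)$. Define $g_0$ by

$$\int e^{i\xi\cdot x}g_0(x)\,dx=i|\xi|\,f(\xi/|\xi|)\,\chi(|\xi|)\,e^{-|\xi|^2/2}.$$

The right side is a Schwartz function with Hermitian symmetry, and it vanishes at 0. So $g_0$ is real and integrable, with integral 0.

Since $f$ is odd, the projection of $g_0$ on a unit vector $u$ has Fourier transform $iyf(u)\chi(|y|)e^{-y^2/2}$, $y\in\mathbf R$. Hence

$$\int_{u\cdot x\le t}g_0=-f(u)\psi(t),\qquad\psi(t)=\frac1{2\pi}\int e^{-iyt}\chi(|y|)\,e^{-y^2/2}\,dy,$$

and $|\psi-\varphi|\le a/\pi$. Take $a$ small, and approximate $g_0$ in $L_1$ by a bounded, compactly supported $g$ with integral 0. In this way we obtain

$$\Big|\int_{u\cdot x\le t}g+f(u)\varphi(t)\Big|\le\delta\qquad\text{for all }u,t.$$

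For small $s$, $Q_s=P_0+sg\,dx$ is a probability. Finally, uniformly in $u$, $t$ and bounded $w$,

$$P_{sw}\{u\cdot x\le t\}=\Phi(t)-s\varphi(t)\,u\cdot w+O(s^2).$$

Subtract, and take the supremum over $u$ and $t$. □

**PROOF OF PROPOSITION 4.6.** Here $\mu(P_\theta,P_{\theta'})=2\Phi(|\theta-\theta'|/2)-1$. So $b_0(\varepsilon)=2\Phi^{-1}((1+\varepsilon)/2)$ for $\varepsilon<1$, and $b_0=\infty$ thereafter. This gauge is convex, with slope $\sqrt{2\pi}$ at 0. The upper bounds follow from Proposition 4.2 and (1.1).

*Lower bound for every $T$.* Let $v_0,\dots,v_d$ be the vertices of a regular simplex with unit edges. Its circumradius is $J_d/2$. Let $f(u)$ be the midrange of the numbers $u\cdot v_i$. Then $f$ is continuous and odd, and $N(v_i)\le1/2$ for each $i$.

By Lemma 8.4, for small $s$ every $P_{sv_i}$ is within $s(\varphi(0)/2+2\delta)$ of $Q_s$. But $T(Q_s)$ is at distance at least $sJ_d/2$ from some $sv_i$. Letting $s\downarrow0$ and then $\delta\downarrow0$ gives

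$$\liminf_{\varepsilon\downarrow0}\bar b_T(\varepsilon)/\varepsilon\ge J_d/\varphi(0)=J_d\sqrt{2\pi}.$$

Since $\tilde\theta$ is translation-equivariant near the model, this also determines $\gamma^*(\tilde\theta;\theta)$.

*Lower bound for MD.* Fix $0<\alpha<1/4$ and a unit vector $e$. Put $c=1-2\alpha$ and $v=(1+c)e$. Let $z_1,\dots,z_d$ be the vertices of a regular simplex inscribed in the unit sphere of $e^\perp$, and put

$$u_0=-e,\qquad u_j=\alpha e+\sqrt{1-\alpha^2}\,z_j\quad(1\le j\le d).$$

The origin is interior to the convex hull of the $u_j$. So there is a $k>0$ with $\max_ju_j\cdot x\ge k|x|$ for all $x$.

The points $\pm u_j$ are distinct, so some continuous odd function on the sphere equals $c$ at each $u_j$. Truncate its value at $u$ to the nonempty interval

$$\big[\max(-c,\,-1-u\cdot v),\ \min(c,\,1-u\cdot v)\big].$$

The resulting function $r$ is continuous and odd. It still has $r(u_j)=c$, because $|c+u_j\cdot v|\le1$ for each $j$. For $f(u)=u\cdot v+r(u)$ we therefore have

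$$N(0)\le1,\qquad N(v)=c,\qquad N(w)\ge c+k|w-v|.$$

By Lemma 8.4, $\mu(Q_s,P_0)\le s(\varphi(0)+2\delta)$ for small $s$. An MD solution at $Q_s$ exists, since $\mu(Q_s,P_\theta)$ is continuous in θ and tends to 1 as $|\theta|\to\infty$. Write any solution as $sw$. By (1.1), $w$ stays bounded. Comparing the distances from $Q_s$ to $P_{sw}$ and $P_{sv}$ gives $\varphi(0)k|w-v|\le4\delta$ for small $s$. Hence

$$\gamma^*(\hat\theta;0)\ge\frac{2-2\alpha-4\delta/(k\varphi(0))}{\varphi(0)+2\delta}.$$

Let $\delta\downarrow0$ and then $\alpha\downarrow0$. Translating $Q_s$ gives the same bound at every θ. □

**PROOF OF PROPOSITION 5.1.** The affinity of two centered normal laws is

$$a(C,C')=\cos\eta(P_C,P_{C'})=\prod_i\cosh(l_i/2)^{-1/2}.$$

The function $s\mapsto\log\cosh\sqrt s$ is concave and vanishes at 0, so it is subadditive. Therefore

$$\sec^2\eta(P_C,P_{C'})\ge\cosh(D(C,C')/2),\tag{8.5}$$

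with equality when only one $l_i$ is nonzero. At every $C$, then, the gauge is $2\operatorname{arccosh}(\sec^2\varepsilon)$ for $\varepsilon<\pi/2$, and infinite thereafter. Its derivative is $4\sec^2\varepsilon/\sqrt{1+\sec^2\varepsilon}$, which is increasing. Lemma 2.1 and Proposition 4.2(b) give the first assertion.

For the second, choose $C_0,C_1$ at angle $2\varepsilon$ with $D(C_0,C_1)=b_0(2\varepsilon)$. Let $P$ have root density proportional to $\sqrt{p_{C_0}}+\sqrt{p_{C_1}}$. It is at angle ε from both laws.

An MD solution $C$ maximizes $a(C,C_0)+a(C,C_1)$. By (8.5) the maximum is attained, and it exceeds 1. So $a(C,C_i)\ge1/2$ for some $i$, and (8.5) gives $D(C,C_i)\le2\operatorname{arccosh}4$. The distance from $C$ to $C_{1-i}$ is then at least $b_0(2\varepsilon)-2\operatorname{arccosh}4$. □

**PROOF OF PROPOSITION 5.2.** The normal density is continuously differentiable in $L_1$ as a function of $(a,C)$, and so the model is continuously differentiable in the variation, halfspace and strip norms. The root density is continuously differentiable in $L_2$. The derivatives are injective, because the scores are linearly independent and halfspaces determine a signed measure. Convergence of normal laws in any of these metrics implies convergence of the parameters. Thus the model is regular.

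The affine group acts transitively on the parameters and preserves μ and $D$. So $\tilde\theta$ is equivariant at nonremote $P$, and its sensitivity does not depend on θ. The bias curve of an equivariant $T$ does not depend on θ either. Proposition 4.4 now gives $\gamma^*(\tilde\theta)\le\gamma^*(T)$. Proposition 4.1 and (3.3) give $b_{\tilde\theta}\le2b_T$, which settles the breakdown point. □

**PROOF OF PROPOSITION 5.3.** Necessity is (3.2). For sufficiency, fix $P$ and consider the closed intervals with centers $\tau(\theta)$ and radii $B(\mu(P,P_\theta))$. Any two of them meet, because

$$|\tau(\theta)-\tau(\theta')|\le\bar b_0\big(\mu(P,P_\theta)+\mu(P,P_{\theta'})\big)\le B(\mu(P,P_\theta))+B(\mu(P,P_{\theta'})).$$

Each is compact or is the whole line. So they have a common point, which we take as $T(P)$.

If $\bar b_0$ is subadditive, then $B_1=\bar b_0$, and this curve satisfies the condition. Hence $\lambda(P)=1$ for every $P$. □

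**PROOF OF PROPOSITION 6.1.** For a compact convex set $C$ with support function $h_C$, the Steiner point is

$$S(C)=d\int u\,h_C(u)\,d\sigma(u),$$

where σ is the uniform probability on the unit sphere. It belongs to $C$ [Schneider (2014)].

Let $C(P,r)$ be the closed convex hull of $\{T(P'):\mu(P',P)\le r\}$. If $m(P)<\varepsilon_0/3$, put

$$T_\alpha(P)=\int_0^1S\big(C(P,\alpha m(P)x)\big)\,dx.$$

Otherwise put $T_\alpha(P)=T(P)$. The sets in the integral are bounded and increase with $x$, so the integral exists and lies in $C(P,\alpha m(P))$. Every $P'$ within $\alpha m(P)$ of $P$ has $\mu(P',P_\theta)\le(1+\alpha)\mu(P,P_\theta)$. This proves the bias bound.

For the Lipschitz bound, put $\delta=\mu(P,Q)$ and assume $m=m(P)\ge m(Q)$. Then $m(Q)\ge m-\delta$. Both $T_\alpha(P)$ and $T_\alpha(Q)$ lie in $C^*=C(P,\alpha m+\delta)$. Since $2m+\delta<\varepsilon_0$, the hypothesis on $T$ shows that $C^*$ has diameter at most $2\gamma(2m+\delta)$. If $\delta\ge\alpha m/2$, this is at most $10\gamma\delta/\alpha$, and we are done.

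Otherwise the diameter is at most $5\gamma m$. Fix a unit vector $u$. Let $h(r)=h_{C(P,r)}(u)$ for $0\le r\le\alpha m+\delta$, and let $h(r)=\min_{z\in C^*}u\cdot z$ for $r<0$. Then $h$ is nondecreasing, with oscillation at most $5\gamma m$.

Put $r=\alpha mx$. By the triangle inequality, the support functions of $C(P,\alpha mx)$ and $C(Q,\alpha m(Q)x)$ at $u$ both lie between $h(r-2\delta)$ and $h(r+\delta)$. Their integrals over $0\le x\le1$ therefore differ by at most

$$\frac1{\alpha m}\int_0^{\alpha m}\big[h(r+\delta)-h(r-2\delta)\big]\,dr\le\frac{3\delta\cdot5\gamma m}{\alpha m}=\frac{15\gamma\delta}\alpha.$$

Since $d\int|u\cdot e|\,d\sigma(u)\le\sqrt d$ for every unit vector $e$, the result follows. □
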